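# Weighted Set Cover via Cell Complexity at a Single Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chan, Grant, Könemann and Sharpe gave an $O(\max\{1,\log\phi\})$-approximation for weighted set cover when every $n$ sets form at most $n\phi k^c$ cells of depth at most $k$, for all $k$ and a fixed $c$. We show that a bound at one depth suffices, and we find the right order of the resulting guarantee. Suppose that, for a single $k\ge2$ and some $\rho\ge1$, every $n$ sets form at most $\rho n$ cells of depth *exactly* $k$. Then the standard LP can be rounded in deterministic polynomial time with loss $O(k\rho^{1/(k-1)})$, where the constant is absolute. Taking $k\approx\log\phi$ recovers the earlier theorem. Whatever bounds of this kind are prescribed at the various depths, the best choice of $k$ matches the worst-case integrality gap up to a constant factor. The main tool is a Kruskal–Katona-type inequality for cells.

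As consequences, we obtain an $O(D)$-approximation when the Delaunay graph of every $n$ sets has at most $Dn$ edges, and an $O(r+1)$-approximation for planar Jordan regions of piercing degree $r$. We also obtain an $O(h)$-approximation for weighted covering by balls of arbitrary radii in $K_h$-minor-free graphs. The bounds $O(D)$ and $O(h)$ match the worst-case integrality gaps.

## 1 Introduction

The input to *weighted set cover* consists of $M$ elements and $N$ sets with non-negative weights. We seek a cheapest subfamily whose union contains every element. Write $A$ for the element–set incidence matrix, which we assume has no zero row. The problem is then

$$\text{(SC)}\qquad \min\{w^Tx : Ax\ge \mathbf 1,\ x\in\mathbb Z_{\ge0}^N\}.$$

We denote its linear relaxation by (SC-LP). A guarantee is *LP-relative* if it is measured against the optimum of (SC-LP).

In general the integrality gap of (SC-LP) is of order $\log M$, but structured matrices can do much better. For unweighted geometric instances, Brönnimann and Goodrich [6] derived improved approximations from small $\epsilon$-nets. Varadarajan [19] reached the weighted case through *quasi-uniform sampling*. This method produces a random cover in which no set appears with probability much larger than its LP value.

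Chan, Grant, Könemann and Sharpe [8] sharpened the method and freed it from geometry. They assume that $A$ has *shallow cell complexity* (SCC) $n\phi(n)k^c$, where $c$ is a constant and $\phi$ is non-decreasing. That is, for all $n$ and $k$, each $n$-column submatrix has at most this many distinct rows with at most $k$ ones. Their main theorem is an LP-relative $O(\max\{1,\log\phi(N)\})$-approximation. Lower bounds for nets, due to Kupavskii, Mustafa and Pach [14], show that the logarithm cannot in general be improved under this hypothesis.

Two later results use less information about $A$. Mustafa, Dutta and Ghosh [17] bound the size of unweighted nets in terms of the VC-dimension $d$ and the number of cells of depth $O(d)$. Ackerman, Keszegh and Pálvölgyi [1] assume only that every $n$ columns form at most $Dn$ cells of depth two, and deduce SCC $O_D(nk^{2D})$. Together with [8], this gives a constant approximation for each fixed $D$. Banik, Raman and Ray [3] recently took this route for planar regions of bounded piercing degree.

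We prove a rounding theorem that applies to a bound at any one depth, contains the theorem of [8], and has the optimal dependence on its parameters.

### 1.1 Cell complexity: one depth and all depths

We identify a row $R$ of $A$ with the set of columns in which it has a one. A *cell* of a column set $W$ is a set of the form $R\cap W$, and its *depth* is its cardinality. Thus the cells of $W$ are the distinct rows of the submatrix induced by $W$, as in [8].

**Definition 1.1. (Cell Density)** *Let $\mathcal C_j(W)$ be the family of cells of $W$ of depth exactly $j$. The* density of $A$ at depth $j$ *is*
$$\rho_j=\max_{W\ne\emptyset}\frac{|\mathcal C_j(W)|}{|W|}.$$

For example, if every element lies in at most $f$ sets, then $\rho_{f+1}=0$. If the rows are all the nonempty subsets of $m$ columns, then $\rho_j=\binom mj/m$. In this second example $j\rho_j^{1/(j-1)}=\Theta(m)$ for every $2\le j\le m$, which suggests how different depths should be compared. Our main result is the following.

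**Theorem 1.1.** *Suppose that $\rho_k\le\rho$ for some integer $k\ge2$ and some $\rho\ge1$. There is a deterministic polynomial-time algorithm that, given $A$, $w$ and a feasible solution $x$ of (SC-LP), finds a cover of weight*
$$O\big(k\rho^{1/(k-1)}\big)\cdot w^Tx.$$
*The hidden constant and the polynomial bounding the running time are independent of $k$ and $\rho$, and the algorithm need not know either parameter.*

Both parameters may depend on the instance. Nothing is assumed about cells of any other depth. The theorem of [8] is a special case, now with an explicit dependence on $c$.

**Corollary 1.1.** *Instances with SCC $n\phi(n)k^c$, where $\phi\ge1$ is non-decreasing and $c\ge0$, have an LP-relative $O(1+\log\phi(N)+c\log(c+2))$-approximation.*

Indeed, $\rho_k\le\phi(N)k^c$. For $k=2+\lceil\log_2\phi(N)+c\log_2(c+2)\rceil$, the $(k-1)$-st root of this bound is $O(1)$.

Theorem 1.1 also gives constant ratios for instances with quadratically many shallow cells, where [8] gives only $O(\log N)$. Taking $k=f+1$ recovers the classical $O(f)$ bound for frequency $f$. For dominating set in a graph of arboricity $\alpha$, at most $|W|$ vertices outside a set $W$ have $2\alpha$ or more neighbours in $W$. Hence $\rho_{2\alpha}\le2$, and we recover the known $O(\alpha)$ bound (see [4]).

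The main new ingredient is a bound on how fast the density can grow with the depth.

**Theorem 1.2.** *Suppose that $\rho_k\le\rho$, where $k\ge2$ and $\rho\ge1$, and put $G=k\rho^{1/(k-1)}$. For an absolute constant $C$:*

1. *$\rho_j\le(C\max\{1,G/j\})^{j-1}$ for every integer $j\ge k$;*
2. *for every real $j\ge G$, any $n$ columns have at most $n(2j/G)^{CG}$ cells with depth in $[k,j]$.*

The division by $j$ in part 1 is essential. When $\rho_2=D$, the usual Clarkson–Shor argument [10] bounds the density at depth about $D$ by $D^{O(D)}$. Theorem 1.2 bounds it by $2^{O(D)}$, and sampling pays the logarithm of this quantity.

No better guarantee, up to a constant factor, follows from upper bounds on the densities.

**Theorem 1.3.** *Let $\phi_2,\phi_3,\ldots\in[1,\infty]$ be not all infinite. The supremum of the integrality gap of (SC-LP), over instances with $\rho_k\le\phi_k$ for all $k\ge2$, is*
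$$\Theta\Big(\min_{k\ge2}\,k\,\phi_k^{1/(k-1)}\Big),$$
*with absolute constants. The lower bound holds with unit weights.*

Our lower bounds concern the integrality gap, not computational hardness. We take densities over submatrices of all sizes up to $N$. We do not pursue refinements, such as those in [17], that use only smaller submatrices.

### 1.2 Applications

**Sparse Delaunay Graphs.** The *Delaunay graph* of a column set $W$ has vertex set $W$ and edge set $\mathcal C_2(W)$. Suppose that it always has at most $D|W|$ edges. The method of [1] leads to SCC bounds of the form $nD^{O(D)}k^{O(D)}$ (compare [3, Theorem 3.3]), from which even Corollary 1.1 gives only $O(D\log D)$. Applying Theorems 1.1 and 1.3 at depth two gives the right order.

**Corollary 1.2.** *Let $D\ge1$. If the Delaunay graph of every column set $W$ has at most $D|W|$ edges, then weighted set cover has an LP-relative $O(D)$-approximation. The integrality gap can be $\Omega(D)$.*

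A family of Jordan regions in the plane has *piercing degree* at most $r$ if, for each member $P$, at most $r$ members $Q$ leave $P\setminus Q$ disconnected. Banik, Raman and Ray [3] obtain an $O(r+1)$-approximation for weighted discrete independent set in such families. For weighted set cover they obtain an unspecified constant $C_r$, and do not claim that it is polynomial in $r$. Their Lemma 9 states that $D\le25(r+1)$, under their convention that no input point lies on a boundary.

**Corollary 1.3.** *Weighted covering of points by Jordan regions of piercing degree at most $r$, with no point on a boundary, has a deterministic $O(r+1)$-approximation.*

**Excluded Minors.** A $K_h$-minor-free graph has average degree $O(h\sqrt{\log h})$, and this bound is tight [13, 18]. If the Delaunay graphs exclude $K_h$ as a minor, Corollary 1.2 therefore gives the ratio $O(h\sqrt{\log h})$. Working at depth about $h^{1/5}$ gives a better one.

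**Theorem 1.4.** *Let $h\ge3$. If no Delaunay graph of $A$ has a $K_h$ minor, then weighted set cover has a deterministic LP-relative $O(h)$-approximation. The integrality gap can be $\Omega(h)$.*

Let $H$ be an undirected graph with positive edge lengths. In a *ball instance* on $H$, each row and each column has a centre in $V(H)$ and a non-negative radius. A column covers a row when the distance between their centres is at most the sum of their radii. This includes covering vertices by balls, hitting balls by vertices, and distance-$r$ domination for arbitrary $r$. Browne and Chang [7] recently gave a constant approximation for weighted distance-$r$ domination in planar graphs.

**Corollary 1.4.** *For $h\ge3$, weighted ball instances on $K_h$-minor-free graphs have a deterministic LP-relative $O(h)$-approximation. Their worst-case integrality gap is $\Theta(h)$.*

Now consider a family of balls in a $K_h$-minor-free graph with unit edge lengths. Let $\tau$ be the minimum number of vertices that hit them all, and let $\nu$ be the maximum number of disjoint ones. Bousquet et al. [5] proved that $\tau\le c_h\nu$, with $c_h$ at least exponential in $h$. They also showed that the fractional optimum is $O(h\sqrt{\log h})\,\nu$ [5, Theorem 4]. Corollary 1.4 turns this into a polynomial bound on $c_h$.

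**Corollary 1.5.** *Every family of balls in a $K_h$-minor-free graph with unit edge lengths satisfies $\tau=O(h^2\sqrt{\log h})\,\nu$.*

## 2 Proof of Theorem 1.1

Fix $k$ and $\rho$, and let $G=k\rho^{1/(k-1)}$, so that $G\ge k$. We first prove Theorem 1.2. We then use it to sample a cover that contains each column $v$ with probability $O(G)\,x_v$. Section 3 removes both the randomness and the need to know $G$.

### 2.1 Counting deep cells

For a family $\mathcal L$ of $a$-element sets and $1\le b\le a$, let $\partial_b\mathcal L$ be the family of all $b$-subsets of its members. The Loomis–Whitney inequality, in Shearer's form [9], says that a finite set of $a$-tuples has size at most $P^{a/b}$ if each of its projections to $b$ coordinates has size at most $P$. Applied to all orderings of the members of $\mathcal L$, it gives
$$a!\,|\mathcal L|\le\big(b!\,|\partial_b\mathcal L|\big)^{a/b}.\tag{2.1}$$

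A *$p$-sample* $W'$ of a ground set keeps each element independently with probability $p$ and discards the others. The *trace* of a set $R$ is $R\cap W'$. We write $E_{b,p}(\mathcal L)$ for the expected number of distinct traces of members of $\mathcal L$ that have exactly $b$ elements.

We begin by reducing the comparison of two densities to a question about one family.

**Lemma 2.1.** *Let $1\le b\le a$ and $0<p\le1$. There is a family $\mathcal L$ of $a$-sets with $|\mathcal L|\ge\rho_{a+1}$ and $E_{b,p}(\mathcal L)\le(b+1)\rho_{b+1}$.*

*Proof.* If $\rho_{a+1}=0$, take the empty family. Otherwise let $W$ attain $\rho_{a+1}$. For $v\in W$, put
$$\mathcal L_v=\{R\setminus\{v\}: v\in R\in\mathcal C_{a+1}(W)\}.$$
Cells of $W$ that avoid $v$ are also cells of $W\setminus\{v\}$. Hence $\rho_{a+1}|W|-|\mathcal L_v|\le\rho_{a+1}(|W|-1)$, so $|\mathcal L_v|\ge\rho_{a+1}$ for every $v$.

Let $W'$ be a $p$-sample of $W$. The traces of $\mathcal L_v$ do not depend on whether $v$ is kept. If it is kept, adding $v$ to the distinct $b$-element traces gives distinct members of $\mathcal C_{b+1}(W')$ that contain $v$. Therefore
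$$p\sum_{v\in W}E_{b,p}(\mathcal L_v)\le(b+1)\,\mathbb E|\mathcal C_{b+1}(W')|\le(b+1)\rho_{b+1}\,p|W|.$$
Some $\mathcal L_v$ is thus as required. ∎

A Clarkson–Shor argument now gives a first comparison.

**Lemma 2.2.** *For $1\le b\le a$, we have $\rho_{a+1}\le\big(2e^2\rho_{b+1}^{1/b}\big)^a$.*

*Proof.* Take $\mathcal L$ from Lemma 2.1 with $p=b/a$. Each member of $\partial_b\mathcal L$ is a trace with probability at least $p^b(1-p)^{a-b}\ge(b/(ea))^b$. Since $b!\le b^b$ and $b+1\le2^b$, we obtain $b!\,|\partial_b\mathcal L|\le(2ea)^b\rho_{b+1}$. Now apply (2.1) and $a!\ge(a/e)^a$. ∎

That proof uses only one extension of each $b$-set to a member of $\mathcal L$. In a large family there are many extensions, and one of them is likely to lie among the discarded elements even when few elements are discarded. Our key lemma makes this precise by means of the classical shifting technique (see [12]). A different connection between traces and Kruskal–Katona inequalities appears in [2].

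**Lemma 2.3.** *Let $g\ge2$ be an integer and let $p=1-1/g$. Let $1\le b\le a\le2b$ and $t\ge8g^4a$. If $\mathcal L$ is a family of $a$-sets with $E_{b,p}(\mathcal L)\le t^b/b!$, then*
$$|\mathcal L|\le2e^{4a/g}\,t^a/a!.$$

*Proof.* Let the ground set be $\{1,\dots,n\}$.

*Shifting.* For $u<v$, the $(u,v)$-shift replaces each member $R$ with $v\in R$ and $u\notin R$ by $R-v+u$, unless the latter set is already a member. It preserves $|\mathcal L|$. We check that it does not increase $E_{b,p}(\mathcal L)$.

Condition on the set $W_0$ of kept elements other than $u$ and $v$. For $T\subseteq W_0$, let
$$P_T=\{R\cap\{u,v\}:R\in\mathcal L,\ R\cap W_0=T\}.$$
Consider the $b$-element traces whose part outside $\{u,v\}$ is $T$. For fixed $T$, their conditional expected number is a function of $P_T$. This function is monotone under inclusion and invariant under exchanging $u$ and $v$. There are three cases.

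- If $\{v\}\notin P_T$, the shift leaves $P_T$ unchanged.
- If $\{u\},\{v\}\in P_T$, the shift replaces $P_T$ by a subfamily of itself.
- If $\{v\}\in P_T$ and $\{u\}\notin P_T$, every member that contributes $\{v\}$ moves. The shift then exchanges $u$ and $v$ in $P_T$.

In no case does the expectation increase. A shift that changes $\mathcal L$ lowers the total of the elements in its members, so we may assume that no shift changes $\mathcal L$. Such a family is closed under replacing elements of a member by smaller or equal ones, provided the resulting elements are distinct [12].

*Splitting the family.* Put $q=g^2+1$. The *type* of a member $\{z_1<\dots<z_a\}$ is the largest $r\in\{1,\dots,a-b\}$ with $z_r\le qr$, or $0$ if there is no such $r$. Let $\mathcal L_r$ consist of the sets $\{z_{r+1},\dots,z_a\}$ that arise from members of type $r$. The omitted elements can be chosen in at most $\binom{qr}{r}\le(eq)^r$ ways, so
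$$|\mathcal L|\le\sum_{r=0}^{a-b}(eq)^r|\mathcal L_r|.\tag{2.2}$$

*Producing traces.* We claim that each $T\in\partial_b\mathcal L_r$ is a trace of $\mathcal L$ with probability at least $p^ag^{-r}$. Choose a member $\{z_1<\dots<z_a\}$ of type $r$ with $T\subseteq\{z_{r+1},\dots,z_a\}$. List the elements outside $T$ in increasing order, and cut the list into consecutive blocks $B_1,B_2,\dots$ of size $g^2$, ignoring any remainder.

For $r<s\le a-b$ we have $z_s>qs$. Thus $\{1,\dots,qs\}$ lies in the ground set and contains fewer than $s$ elements of $T$. It follows that $B_s$ exists and lies in $\{1,\dots,qs\}$. Also, $1,\dots,r$ are the first $r$ elements outside $T$, so none of them lies in a block $B_s$ with $s>r$.

Consider the following events, which involve disjoint sets of elements:

- all of $T$ is kept;
- all of $1,\dots,r$ are discarded;
- for each $r<s\le a-b$, some element of $B_s$ is discarded.

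A block is kept entirely with probability $p^{g^2}\le e^{-g}\le1/g$. So all the events hold with probability at least $p^bg^{-r}p^{a-b-r}\ge p^ag^{-r}$.

Suppose they hold. Replace $z_1,\dots,z_r$ by $1,\dots,r$. The $i$-th smallest element of $\{z_{r+1},\dots,z_a\}\setminus T$ is at least $z_{r+i}>q(r+i)$; replace it by a discarded element of $B_{r+i}$. The result is a member of $\mathcal L$ with trace $T$, which proves the claim.

*Counting.* The claim gives $b!\,|\partial_b\mathcal L_r|\le t^bp^{-a}g^r$. Since $b\le a-r\le2b$, inequality (2.1) yields
$$|\mathcal L_r|\le\frac{t^{a-r}}{(a-r)!}\,p^{-2a}g^{2r}\le\frac{t^a}{a!}\,p^{-2a}\Big(\frac{g^2a}{t}\Big)^r.$$
Substitute this into (2.2). The lemma follows from $eqg^2a/t\le1/2$ and $p^{-1}\le e^{2/g}$. ∎

For large depths we need a variant of the Sauer–Shelah recursion. Recall that a family *shatters* a set $X$ if every subset of $X$ is the intersection of $X$ with a member.

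**Lemma 2.4.** *If a family $\mathcal F$ shatters no set with more than $d$ elements, then its expected number of distinct traces on a $\frac12$-sample is at least $2^{-d}|\mathcal F|$.*

*Proof.* We use induction on the size of the ground set. If the ground set is empty or $d=0$, then $|\mathcal F|\le1$ and the statement is clear. Otherwise fix an element $v$. Let $\mathcal F_0=\{R\setminus\{v\}:R\in\mathcal F\}$, and let $\mathcal F_1$ consist of the sets $R\in\mathcal F$ with $v\notin R$ and $R+v\in\mathcal F$. Then $|\mathcal F|=|\mathcal F_0|+|\mathcal F_1|$, and $\mathcal F_1$ shatters no set with more than $d-1$ elements.

The family $\mathcal F$ always has at least as many traces as $\mathcal F_0$. When $v$ is kept, it has one more for each trace of $\mathcal F_1$. The expectation is therefore at least $2^{-d}|\mathcal F_0|+\frac12\,2^{-(d-1)}|\mathcal F_1|=2^{-d}|\mathcal F|$. ∎

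*Proof of Theorem 1.2.* For part 1, put $\beta_a=((a+1)!\,\rho_{a+1})^{1/a}$. Since $k!\le k^{k-1}$, we have $\beta_{k-1}\le G$.

Suppose that $1\le b\le a\le\min\{2b,G/128\}$. Apply Lemmas 2.1 and 2.3 with $g=\lfloor(G/(8a))^{1/4}\rfloor\ge2$ and $t=\max\{G,\beta_b\}$. They give
$$\beta_a\le\max\{G,\beta_b\}\cdot\exp\Big(\frac{\ln(2a+2)}{a}+8\Big(\frac{8a}{G}\Big)^{1/4}\Big).\tag{2.3}$$

Let $i=\max\{k,\lceil G/128\rceil\}$. For $k<j\le i$, pass from $k-1$ to $j-1$ by repeated doubling, with a possibly shorter last step, and apply (2.3) at each step. The $s$-th value of $a$ is at least $2^{s-1}$, so the terms $\ln(2a+2)/a$ sum to $O(1)$. The terms $8(8a/G)^{1/4}$ are at most $4$. Apart from the last, they form a geometric progression of ratio $2^{1/4}$, so they too sum to $O(1)$.

Hence $\beta_{j-1}=O(G)$ for $k\le j\le i$. As $j!\ge(j/e)^{j-1}$, this gives $\rho_j\le(C_1G/j)^{j-1}$ in that range, for an absolute constant $C_1$. In particular $\rho_i^{1/(i-1)}\le128C_1$. Lemma 2.2 with $b=i-1$ now handles every $j>i$.

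For part 2, let $\sigma(j)$ be the maximum, over nonempty $W$, of the number of cells of $W$ with depth in $[k,j]$ divided by $|W|$. Part 1 and the inequality $(G/l)^l\le e^G$ give $\sigma(128G)\le e^{O(G)}$.

If the rows shatter a set of $m\ge k$ columns, then
$$\rho\ge\frac1m\binom mk\ge\frac1k\Big(\frac mk\Big)^{k-1},$$
so $m\le k^{1/(k-1)}G\le2G$. Thus no shattered set has more than $2G$ elements.

Let $j>128G$, and let $\mathcal F$ be the family of cells of some $W$ with depth in $(3j/4,j]$. Take a $\frac12$-sample $W'$ of $W$. By Lemma 2.4, the expected number of traces of $\mathcal F$ is at least $4^{-G}|\mathcal F|$. By Hoeffding's inequality, the trace of a given member has size outside $[j/4,3j/4]$ with probability at most $2e^{-j/32}\le\frac12 4^{-G}$. All other traces are cells of $W'$ with depth in $[k,3j/4]$. Hence
$$\tfrac12\,4^{-G}|\mathcal F|\le\sigma(3j/4)\cdot\tfrac12|W|.$$
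It follows that $\sigma(j)\le(1+4^G)\,\sigma(3j/4)$. After $O(\log(2j/G))$ applications the argument is at most $128G$. For a suitable absolute constant $C$ we conclude that
$$\sigma(j)\le(2j/G)^{CG}\qquad\text{for all } j\ge G.\tag{2.4}$$
∎

### 2.2 Quasi-uniform sampling

We follow the scheme of Varadarajan [19] and Chan et al. [8]. Columns are thinned out in phases, and a responsible column is forced into the cover whenever a row loses too much. Those algorithms begin by duplicating columns. We must avoid this step, since it could turn uncontrolled cells of depth less than $k$ into deep cells. Instead we round the smallest coordinates first, as in bit-by-bit discrepancy rounding [16].

The algorithm has a parameter $K\ge2$, which is a power of two. Initially, set $y_v=0$ if $x_v<1/(2N)$. Otherwise let $y_v$ be the least integer power of two that is at least $2x_v$. Then $y\le4x$ and $Ay\ge\mathbf 1$, and every positive entry of $y$ is at least $1/N$.

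A column is *heavy* if its initial value exceeds $1/K$. Heavy columns never change and are part of the output. A row is *live* if it contains no heavy column and no column forced so far. Write $y(Q)=\sum_{v\in Q}y_v$, and define
$$\epsilon_s=\frac1{10}\Big(\frac56\Big)^s,\qquad\theta_s=\frac12+\sum_{i=1}^s\epsilon_i\in[\tfrac12,1).$$

Let $s_0$ be the least non-negative integer with $K2^{s_0}\ge N$. The phases are numbered $s=s_0,\dots,1$, and in phase $s$ we write $L=K2^s$. The following invariants hold before phase $s$, and with $s=0$ at the end.

1. Each positive entry of $y$ is a power of two and is at least $1/L$. Entries of non-heavy columns are at most $1/K$.
2. Each live row $R$ has $y(R)\ge\theta_s$.

Both hold initially. The next lemma adapts [8, Lemma 2.2] to unequal values.

**Lemma 2.5.** *Before phase $s$, one can compute in polynomial time a* witness *$Q(R)\subseteq R$ and a* responsible *column $\gamma(R)\in Q(R)$ for every live row $R$, such that:*

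- *$y$ is positive on $Q(R)$, with $y(Q(R))\ge\theta_s$ and $|Q(R)|\le2L$;*
- *if $K\ge2k$, each column is responsible for at most $2L\sigma(2L)$ distinct witnesses.*

*Proof.* Start with $W$ equal to the set of non-heavy columns of positive value, and with all live rows unassigned. Call an unassigned live row *critical* if $y(R\cap W)<\theta_s+1/K$.

While $W\neq\emptyset$, choose $v\in W$ that lies in the fewest distinct sets $R\cap W$ with $R$ critical. Assign $Q(R)=R\cap W$ and $\gamma(R)=v$ to each critical row containing $v$. Then delete $v$ from $W$.

Since $y_v\le1/K$, every row that stays unassigned keeps $y(R\cap W)\ge\theta_s$. So every live row is eventually assigned. A critical row has $\frac12\le y(R\cap W)<2$, and hence $K/2\le|R\cap W|\le2L$. If $K\ge2k$, the critical rows therefore give at most $\sigma(2L)|W|$ distinct cells of $W$. By averaging, $v$ lies in at most $2L\sigma(2L)$ of them. ∎

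**Figure 1.** Phase $s$ of the algorithm.

> 1. Compute the witnesses and responsible columns of Lemma 2.5.
> 2. Independently for each $v$ with $y_v=1/L$, reset $y_v$ to $0$ or $2/L$, each with probability $\frac12$.
> 3. For each row $R$ that was live in step 1, force $\gamma(R)$ if now $y(Q(R))<\theta_{s-1}$. In this case we say that the witness $Q(R)$ *fails*.

A phase preserves both invariants, because a row whose witness fails is no longer live. At the end we output the forced columns together with the support of $y$. By the second invariant this is a cover, whatever the value of $K$.

**Claim 1.** *There is an absolute constant $C_2$ with the following property. If $K\ge C_2G$, then, conditioned on the state before phase $s$, column $v$ is forced in that phase with probability at most $2^{-s}y_v$. The same bound holds for the expected number of failing witnesses for which $v$ is responsible.*

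*Proof.* The change in the value of a witness is a sum of at most $2L$ independent symmetric terms $\pm1/L$. By Hoeffding's inequality, the witness fails with probability at most
$$\exp(-\epsilon_s^2L/4)=\exp\big(-K(25/18)^s/400\big)\le\exp(-Ks/1200).$$
Write $K=\kappa G$ with $\kappa\ge2$. By (2.4),
$$\ln\big(2^{s+1}L^2\sigma(2L)\big)=O\big(G(s+\ln\kappa)\big).$$
Once $\kappa$ exceeds an absolute constant, this is at most $G\kappa s/1200$ for all $s\ge1$. By Lemma 2.5, the expected number of failing witnesses of $v$ is then at most
$$2L\sigma(2L)\,e^{-Ks/1200}\le2^{-s}/L.$$
Finally, a column that is responsible for any witness has $y_v\ge1/L$. ∎

**Claim 2.** *If $K\ge C_2G$, each column $v$ is output with probability at most $4(K+1)x_v$.*

*Proof.* Every phase preserves $\mathbb E[y_v]$, which is initially at most $4x_v$. By Claim 1, the probability that $v$ is ever forced is at most $\sum_{s\ge1}2^{-s}\cdot4x_v=4x_v$. At the end, every positive entry of $y$ is at least $1/K$. So $v$ lies in the final support with probability at most $4Kx_v$. ∎

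Taking $K$ to be the least power of two that is at least $C_2G$ gives a cover of expected weight $O(G)\,w^Tx$.

## 3 Remark on derandomization

We use conditional expectations, so that the exponent of the running time does not depend on $k$ or $\rho$. Put $K_s=K+1-2^{-s}$. Let $y$ and $y'$ be the vectors before and after phase $s$. Let $F_s$ be the sum of $w_v$ over all distinct pairs $(Q,v)$ in which $Q$ is a failing witness for which $v$ is responsible. Then $F_s$ bounds the weight forced in the phase. If $K\ge C_2G$, Claim 1 gives
$$\mathbb E\big[F_s+K_{s-1}w^Ty'\big]\le(2^{-s}+K_{s-1})\,w^Ty=K_s\,w^Ty.$$

There are at most $M$ pairs $(Q,v)$. After some of the coins in step 2 have been fixed, the probability that a witness fails is a binomial tail, which can be computed exactly in polynomial time. We can therefore fix the coins one at a time without increasing the conditional expectation. This ensures that
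$$F_s+K_{s-1}w^Ty'\le K_s\,w^Ty.$$
For the final vector $y$, the support has weight at most $Kw^Ty=K_0w^Ty$. Summing over the phases shows that the output has weight at most $4(K+1)\,w^Tx$.

The procedure returns a cover for every $K$, and all values $K\ge N$ give the same output. Run it for $K=2,4,8,\dots$, up to the first value that is at least $N$, and return the cheapest cover. This requires no knowledge of $G$, and completes the proof of Theorem 1.1. ∎

## 4 Proofs of Theorems 1.3 and 1.4

We start with the upper bound in Theorem 1.4. For bounded $h$ it follows from Theorem 1.1 with $k=2$ and the average degree bound of [13, 18]. So assume that $h$ exceeds a large absolute constant, and put $j=\lceil h^{1/5}\rceil$. We bound $\rho_j$ by counting cliques in Delaunay graphs.

The following estimate uses the peeling method employed by Lee and Oum [15] and by Fox and Wei [11]. We include a proof of the form that we need.

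**Lemma 4.1.** *For large $h$ and $2\le l\le j$, a $K_h$-minor-free graph on $n$ vertices has at most $n\,2^j(100h)^{l-1}/(l-1)!$ cliques of size $l$.*

*Proof.* Put $\eta=h^{-1/10}$. We first show that every induced subgraph on $m$ vertices, where $100h\le m\le h^2$, has a vertex of degree at most $(1-\eta)m$. Suppose not. Then each vertex of the subgraph has fewer than $\eta m$ non-neighbours there, counting itself.

We build $h$ disjoint sets of at most $41$ vertices each, so fewer than $m/2$ vertices are ever used. Start a set with an unused vertex $v$. Let $Y$ be the set of vertices of the subgraph that have no neighbour in the current set; initially $|Y|<h^2$. The vertex $v$ has at least $m/4$ unused neighbours. By averaging, adding a suitable one multiplies $|Y|$ by at most $4\eta\le h^{-1/20}$. After $40$ additions, $Y$ is empty. The $h$ sets obtained are connected and pairwise adjacent, which gives a $K_h$ minor, a contradiction.

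Order any vertex set by repeatedly removing a vertex of minimum degree in the subgraph that remains. In the ordering of the whole graph, each vertex has at most $h^2$ later neighbours, by [13, 18]. In the ordering of a set of $m\le h^2$ vertices, each has at most $\max\{100h,(1-\eta)m\}$ later neighbours.

To specify an $l$-clique, name its first vertex in the ordering of the whole graph, and take the later neighbours of that vertex as the candidates. Then repeat the following step $s=\min\{l-1,\lceil\eta^{-1}\ln h\rceil\}$ times. Name the first clique vertex in the ordering of the candidate set, in at most $h^2$ ways, and keep only its later neighbours as candidates.

If clique vertices remain after these steps, there are at most $\max\{100h,(1-\eta)^sh^2\}=100h$ candidates. The number of cliques is thus at most
$$n\,h^{2s}\binom{100h}{l-1-s}\le n\,h^{2s}\,\frac{(100h)^{l-1}}{(l-1)!}.$$
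For large $h$ we have $h^{2s}\le2^j$. ∎

**Lemma 4.2.** *For large $h$, if no Delaunay graph of $A$ has a $K_h$ minor, then $\rho_j\le2^{2j+2}(100h)^{j-1}/(j-1)!$.*

*Proof.* We may assume that $\rho_j>0$. Put $\lambda=j^4$, and choose $l\in\{1,\dots,j\}$ to maximize $\rho_l/\lambda^l$. We have $\rho_j\le\lambda^{j-l}\rho_l$ and $\lambda\le100h/j$. It therefore suffices to prove that
$$\rho_l\le2^{2j+2}(100h)^{l-1}/(l-1)!.\tag{4.1}$$
This is clear for $l=1$, as $\rho_1\le1$. Let $l\ge2$, let $W$ attain $\rho_l$, and put $\mathcal F=\mathcal C_l(W)$.

Each member of $\partial_{l-1}\mathcal F$ is a cell of a $(1-1/l)$-sample of $W$ with probability at least $1/(el)$. By the choice of $l$,
$$|\partial_{l-1}\mathcal F|\le el\,\rho_{l-1}|W|\le e|\mathcal F|/j^3.$$
While some $(l-1)$-set lies in at least one but fewer than $2j^2$ of the remaining members of $\mathcal F$, delete those members. At most $2j^2|\partial_{l-1}\mathcal F|\le|\mathcal F|/2$ members are deleted in total. Call the remaining family $\mathcal F'$.

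Let $W'$ be a $\frac12$-sample of $W$. Fix $R\in\mathcal F'$, condition on $R\subseteq W'$, and fix two elements $u,v\in R$. We try to exchange the other elements of $R$, one at a time, for discarded columns, while staying in $\mathcal F'$.

When the next element is removed, at least $2j^2$ columns complete the resulting $(l-1)$-set to a member of $\mathcal F'$. We inspect $j$ of them that lie outside $R$ and have not yet been inspected for this pair $u,v$. This is possible because at most $l+j(l-2)\le j^2$ columns are excluded. With probability $1-2^{-j}$, one of the inspected columns is discarded, and we use it.

If all the exchanges succeed, then $\{u,v\}$ is a cell of $W'$. By a union bound, this happens for all pairs in $R$ with probability at least $1-j^32^{-j}\ge\frac12$. Removing the conditioning, $R$ is a clique in the Delaunay graph of $W'$ with probability at least $2^{-l-1}$. The expected number of $l$-cliques in that graph is therefore at least $2^{-l-2}\rho_l|W|$. Lemma 4.1 now gives (4.1). ∎

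Lemma 4.2 shows that $j\max\{1,\rho_j\}^{1/(j-1)}=O(h)$. The upper bound in Theorem 1.4 follows from Theorem 1.1 with $k=j$.

For Corollary 1.4 we use the Voronoi contraction of Browne and Chang [7]; see also [5, Section 2]. We recall the argument in our setting.

**Lemma 4.3.** *For $h\ge3$, the Delaunay graphs of a ball instance on a $K_h$-minor-free graph $H$ are $K_h$-minor-free.*

*Proof.* Fix a column set $W$ and a number $\Lambda$ larger than all the radii. For each $v\in W$, with radius $r_v$, attach a new leaf $v'$ to its centre by an edge of length $\Lambda-r_v$. This creates no $K_h$ minor. A row with centre $z$ and radius $r$ is covered by $v$ exactly when $\operatorname{dist}(z,v')\le r+\Lambda$.

Assign each vertex that can reach a new leaf to the nearest one, breaking ties by a fixed order. Each class contains its leaf, together with every shortest path from a member to that leaf. So the classes are connected.

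Suppose that a row with centre $z$ has cell $\{u,v\}$. Then $z$ is assigned to $u'$ or $v'$, say to $u'$. If a vertex on a shortest path from $z$ to $v'$ is assigned to a leaf $q'$, then $\operatorname{dist}(z,q')\le\operatorname{dist}(z,v')$, and so $q\in\{u,v\}$. This path therefore contains an edge between the classes of $u'$ and $v'$. Contracting the classes exhibits the Delaunay graph of $W$ as a minor. ∎

A single standard example supplies all the lower bounds.

**Example 1.** Take $m$ columns of unit weight, and one row for each subset of $\lceil m/2\rceil$ columns. The LP value is at most $2$, while every cover has more than $m/2$ columns. The integrality gap is thus at least $m/4$. For every $k\ge2$,
$$\rho_k\le\frac1k\binom{m-1}{k-1}\le\Big(\frac{2em}{k}\Big)^{k-1}.$$

For Theorem 1.3, let $\Gamma=\min_kk\phi_k^{1/(k-1)}$ and take $m=\lfloor\Gamma/(2e)\rfloor$. Then $\rho_k\le\phi_k$ for all $k\ge2$, and the gap is $\Omega(\Gamma)$. If $m=0$, then $\Gamma=O(1)$ and the $1\times1$ instance suffices. The matching upper bound is Theorem 1.1.

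For Theorem 1.4 and Corollary 1.4, take $m=h-2$. The example is a ball instance on its own row–column incidence graph, with unit edge lengths, row radii $0$ and column radii $1$. Among any $h$ disjoint nonempty connected subgraphs, at least two avoid all the column vertices. These two are single row vertices, and hence are not adjacent. The graph is therefore $K_h$-minor-free, and the gap is at least $(h-2)/4$.

## References

[1] E. Ackerman, B. Keszegh, and D. Pálvölgyi. On tangencies among planar curves with an application to coloring L-shapes. arXiv:2103.02960, 2021.

[2] N. Alon, G. Moshkovitz, and N. Solomon. Traces of hypergraphs. arXiv:1804.10717, 2018.

[3] A. Banik, R. Raman, and S. Ray. Geometric optimization parameterized by piercing complexity. arXiv:2609.30829, 2026.

[4] N. Bansal and S. W. Umboh. Tight approximation bounds for dominating set on graphs of bounded arboricity. *Inform. Process. Lett.*, 122:21–24, 2017.

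[5] N. Bousquet, W. Cames van Batenburg, L. Esperet, G. Joret, W. Lochet, C. Muller, and F. Pirot. Packing and covering balls in graphs excluding a minor. *Combinatorica*, 41:299–318, 2021. arXiv:2001.04517.

[6] H. Brönnimann and M. T. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete Comput. Geom.*, 14(4):463–479, 1995.

[7] R. Browne and H.-C. Chang. Single-criteria metric $r$-dominating set problem via minor-preserving support. arXiv:2604.00219, 2026.

[8] T. M. Chan, E. Grant, J. Könemann, and M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In *Proceedings of ACM-SIAM Symposium on Discrete Algorithms*, pages 1576–1585, 2012.

[9] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A*, 43:23–37, 1986.

[10] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4:387–421, 1989.

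[11] J. Fox and F. Wei. On the number of cliques in graphs with a forbidden minor. *J. Combin. Theory Ser. B*, 126:175–197, 2017.

[12] P. Frankl. The shifting technique in extremal set theory. In *Surveys in Combinatorics 1987*, pages 81–110. Cambridge Univ. Press, 1987.

[13] A. V. Kostochka. Lower bound of the Hadwiger number of graphs by their average degree. *Combinatorica*, 4:307–316, 1984.

[14] A. Kupavskii, N. H. Mustafa, and J. Pach. New lower bounds for $\epsilon$-nets. In *Proceedings of International Symposium on Computational Geometry*, pages 54:1–54:16, 2016.

[15] C. Lee and S. Oum. Number of cliques in graphs with a forbidden subdivision. *SIAM J. Discrete Math.*, 29(4):1999–2005, 2015.

[16] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 7:151–160, 1986.

[17] N. H. Mustafa, K. Dutta, and A. Ghosh. A simple proof of optimal epsilon nets. *Combinatorica*, 38(5):1269–1277, 2018.

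[18] A. Thomason. An extremal function for contractions of graphs. *Math. Proc. Cambridge Philos. Soc.*, 95:261–265, 1984.

[19] K. R. Varadarajan. Weighted geometric set cover via quasi-uniform sampling. In *Proceedings of ACM Symposium on Theory of Computing*, pages 641–648, 2010.
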